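\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times,tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\vrho}{\bm{\rho}}
\newcommand{\vsig}{\bm{\sigma}}
\newcommand{\vom}{\bm{\omega}}
\newcommand{\vpsi}{\bm{\psi}}
\newcommand{\vphi}{\bm{\phi}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
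\newcommand{\mF}{\bm{F}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mR}{\bm{R}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\I}{\mathbf{I}}

\title{\bf Near-Optimal Sample Complexity of Structured Quantum State\\
Tomography under Depolarizing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum state tomography (QST) needs far fewer copies when the state is sparse or has a
tensor-network description. Under depolarizing preparation and measurement noise of strengths
$\lambda$ and $a$, a fraction $\eta=(1-\lambda)(1-a)$ of the signal survives. The unified guarantee
of Qin (2026) then uses $O(rk/(\eta^2\eps^2))$ copies for trace-norm error $\eps$, where $r$ is the
rank and $k$ is the complexity of the state class. We show that this quadratic noise penalty is
largely avoidable with single-copy basis measurements. For matrix product states with $n$ sites and
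bond dimension $\chi$, a nonadaptive protocol needs only
$O(n\chi^2\log n/(\eta\eps^2)+\chi/(\eta^2\eps^2))$ copies, so the quadratic term does not grow with
the system. Both terms are necessary for nonadaptive protocols, apart from the factor $\log n$. With
two rounds of measurements, $O(rk/(\eta\eps^2))$ copies suffice for sparse states and for pure and
low-rank tensor-network states in one and two dimensions. For matrix product states this is within
$\log n$ of the limit for arbitrary collective measurements. The guarantees hold until $\eta\eps^2$
is exponentially small in $n$, and we prove that such a restriction is needed. The estimators require
no calibration of $\lambda$ or $a$.
\end{abstract}

\section{Introduction}

Quantum state tomography (QST) estimates a density matrix from measurements of its copies. For $n$
qudits, with total dimension $D=d^n$, recovering a state of rank $r$ to trace-norm error $\eps$ takes
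$\Theta(Dr^2/\eps^2)$ copies if they are measured one at a time \cite{haah,guta,nayak}, and
$\Theta(Dr/\eps^2)$ if they are measured jointly \cite{ow,ssw}. Both numbers are exponential in $n$.

Prior structure can remove this growth. Guarantees are available for sparse states \cite{sen,lee} and
for tensor networks \cite{qinmpo,qinfact,caro,cotler}; see \cite{review} for a survey. Qin \cite{qin}
treated ten state classes in one framework that includes depolarizing preparation noise of strength
$\lambda$ and measurement noise of strength $a$. For the ensembles evaluated there (Haar-random bases
and $3$-designs), the main result \cite[Theorem~1]{qin} says that calibrated least squares reaches
error $\eps$ from
\begin{equation}\label{eq:old}
T=O\Big(\frac{r\log N_{\rm type}}{\eta^2\eps^2}\Big),\qquad \eta=(1-\lambda)(1-a),
\end{equation}
copies, where $N_{\rm type}$ is a covering number of the class. Other ensembles do not change the
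factor $(1-\lambda)^{-2}$ in that theorem. The same factor appears for adaptive Fisher-symmetric
measurements \cite{vargas}. We know of no earlier single-copy guarantee for these classes that
improves on it. Lower bounds under noise are left open in \cite{qin}.

The factor matters for large devices, where the global signal fraction $\eta$ is small. If an oracle
marked the uncorrupted runs, the cost of noise would be only $1/\eta$. Purification \cite{childs}
suppresses the noise, but acts jointly on several copies. Symmetry verification \cite{bonet} discards
corrupted runs, but needs a known symmetry. This raises the following question.

\begin{tcolorbox}[colback=white,boxrule=.3pt]
\centering
{\bf Question}: How many single copies does structured QST need under strong depolarizing noise, and
can the structure alone reduce the penalty from $\eta^{-2}$ to $\eta^{-1}$?
\end{tcolorbox}

We show that it can. Let $k$ be the complexity in Table~\ref{tab}, which is at most of order
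$\log N_{\rm type}$ and is polynomially smaller for three of the classes. Theorem~\ref{thm:na} keeps
the nonadaptive single-copy model of \cite{qin}. For pure tensor-network states it replaces the
coefficient of $\eta^{-2}$ in \eqref{eq:old} by one Schmidt rank. Theorem~\ref{thm:ad} allows a second
round of measurements and gives $T=O(rk/(\eta\eps^2))$. It covers the eight sparse and tensor-network
classes of \cite{qin}, with rank up to $\sqrt D$ for the mixed networks. Theorem~\ref{thm:low} gives
lower bounds, and shows that the two remaining classes cannot avoid $\eta^{-2}$. For matrix product
states with fixed $d$ and bond dimension $\chi\ge2$, the results are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Protocol & Sufficient $\eps^2T$ & Necessary $\eps^2T$\\ \hline
Nonadaptive, \cite{qin} & $n\chi^2\log n/\eta^2$ & \\
Nonadaptive, this paper & $n\chi^2\log n/\eta+\chi/\eta^2$ & $n\chi^2/\eta+\chi/\eta^2$\\
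Two rounds, this paper & $n\chi^2\log n/\eta$ & $n\chi^2/\eta$, even collectively\\ \hline
\end{tabular}
\end{center}
The new upper bounds hold when $\log(1/(\eta\eps^2))\lesssim n/(\chi\log\chi)$. The linear law fails
once $\log(1/\eta)$ is well above $n/\chi$.

The mechanism is that blockwise random measurements of these states have outcome distributions almost
disjoint from that of white noise. The outcomes on one part of the system therefore mark the
uncorrupted runs, and the rule for reading the mark can be learned at cost $1/\eta$. Measuring that
part destroys some relative phases. We prove that two disjoint parts leave undetermined only a
subspace whose dimension is at most twice a Schmidt rank.

Several ideas come from earlier work. Learning a subspace and then measuring inside it is used in
\cite{chen,ssw}. Exact determination of pure states from marginals, with GHZ-type phases as the
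obstruction, is studied in \cite{diosi,walck}. Our stable version is inspired by spectral-gap
arguments for certification \cite{hps} and phase retrieval \cite{grohs}, but it counts large
eigenvalues and assumes no gap. The last step of each estimator is a form of projected least squares
\cite{guta}. Other tools are credited where they are used.

\subsection{Notation}

Vectors and matrices are bold, and $\dagger$ is the adjoint. The norms $\|\cdot\|$, $\|\cdot\|_F$ and
$\|\cdot\|_1$ are the Euclidean (or operator), Frobenius and trace norms. Unless stated otherwise,
$c$ and $C$ are positive universal constants that may change between occurrences, and $\lesssim$ hides
such a constant. Throughout, $n,d\ge2$, $0<\eps\le1$ and $0<\delta\le1/2$.

\section{Noisy Quantum Systems}

\subsection{State Preparation and Measurement Noise}

We use the noise model of \cite{qin}. The target $\vrho^\star$ is prepared as
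$(1-\lambda)\vrho^\star+\lambda\I/D$, and a POVM $\{\bm A_j\}_{j=1}^K$ is realized as
$\{(1-a)\bm A_j+a\I/K\}$. If all $\bm A_j$ have the same trace, as they do for an orthonormal basis,
outcome $j$ has probability
\begin{equation}\label{eq:eff}
\eta\tr(\bm A_j\vrho^\star)+\frac{1-\eta}{K}=\tr(\bm A_j\vrho^\star_\eta),\qquad
\vrho^\star_\eta:=\eta\vrho^\star+(1-\eta)\frac{\I}{D}.
\end{equation}
Our protocols measure every copy in an orthonormal basis of $\C^D$, so \eqref{eq:eff} accounts for
both noise sources. Our lower bounds allow arbitrary POVMs on copies of $\vrho^\star_\eta$. They thus
cover all equal-trace POVMs for every $a$, and all POVMs when $a=0$.

\subsection{Finite-Shot Observations from Random Bases}

A single-copy protocol is \emph{nonadaptive} if all its POVMs are chosen, possibly at random, before
any outcome is seen. A \emph{two-round} protocol may choose its second batch of POVMs using the
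outcomes of the first. We draw a new basis for each of the $T$ copies, which is $Q=T$ and $M=1$ in the
notation of \cite{qin}.

A \emph{random basis measurement} on a set of sites $A$, of dimension $D_A$, draws an orthonormal
basis from a fixed distribution and records the observed basis vector $\vx$. Let $\mu$ be the law of
$\vx$ for the maximally mixed input. A state $\vrho$ with marginal $\vrho_A$ gives the law
$\PP_{\vrho}=L_{\vrho}\,\mu$, where
\begin{equation}\label{eq:frame}
L_{\vrho}(\vx)=D_A\,\vx^\dagger\vrho_A\vx,\qquad \int D_A\,\vx\vx^\dagger\,d\mu(\vx)=\I .
\end{equation}
Under noise the law is $\eta\PP_{\vrho^\star}+(1-\eta)\mu$. Sites for which no basis is specified are
measured in the computational basis, and their outcomes are ignored.

\section{Structured State Classes}

We recall the classes of \cite{qin}, reading every rank, sparsity and bond dimension as an upper
bound. The letter $r$ always bounds the rank of the states in the class.

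\paragraph*{Low-rank and sparse classes} PHY is the set of all states, and LR is the set of states of
rank at most $r$. States in S have at most $s$ nonzero entries. States in LR-S have the form
$\mF\mF^\dagger$, where $\mF\in\C^{D\times r}$ has at most $t$ nonzero entries.

\paragraph*{Tensor-network classes} Place a tensor at each site of an open chain or of a
$\sqrt n\times\sqrt n$ grid, and contract neighboring tensors along bonds of dimension $\chi$. With
one physical index per site, the resulting unit vectors are the matrix product states (MPS) and the
projected entangled-pair states (PEPS). With a row and a column index per site, the resulting density
matrices form the operator classes MPO and PEPO. The classes LR-MPO and LR-PEPO consist of states
$\mF\mF^\dagger$, where $\mF\in\C^{D\times r}$ is an MPS or PEPS network in which one \emph{marked}
site also carries the column index.

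\medskip
All ten classes have polynomial parameterizations.

\begin{defi}
A subset of a real Euclidean space has \emph{type} $(J,P,\kappa)$ if it lies in the union of the
images of $J$ polynomial maps of degree at most $\kappa$ in $P$ real variables, where
$J,P,\kappa\ge1$. Its \emph{complexity} is $k=\log J+P\log(2\kappa)$.
\end{defi}

Subsets and affine images inherit the type. For a sparse class, $J$ counts the supports and
$\kappa\le2$. For a tensor network, $J=1$, $\kappa\le2n$, and $P$ is twice the number of tensor
entries. This gives Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{Complexities, up to constant factors. Without loss of generality, $r\le t$ for LR-S,
$r\le d\chi^2$ for LR-MPO and $r\le d\chi^4$ for LR-PEPO.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Class & $\log N_{\rm type}$ in \cite{qin} & $k$\\ \hline
PHY & $D^2$ & $D^2$\\
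LR & $Dr$ & $Dr$\\
S & $s\log(eD^2/s)$ & $s\log(eD^2/s)$\\
LR-S & $t^2\log(eD^2/t^2)$ & $t\log(eDr/t)$\\
MPS & $nd\chi^2\log n$ & $nd\chi^2\log n$\\
MPO & $nd^2\chi^2\log n$ & $nd^2\chi^2\log n$\\
LR-MPO & $nd^2\chi^4\log n$ & $(n+r)d\chi^2\log n$\\
PEPS & $nd\chi^4\log n$ & $nd\chi^4\log n$\\
PEPO & $nd^2\chi^4\log n$ & $nd^2\chi^4\log n$\\
LR-PEPO & $nd^2\chi^8\log n$ & $(n+r)d\chi^4\log n$\\ \hline
\end{tabular}
\end{table}

\section{Guarantees for Structured Tomography under Noise}

\subsection{Measurement Quality: Overlap with White Noise}

The measurement parameters of \cite{qin} describe how well two states of the class are told apart. We
need a parameter that describes how well a state is told apart from the noise.

\begin{defi}
A random basis measurement has \emph{overlap at most $\tau$} on a class $\X$ if
$\int\min\{1,L_{\vrho}\}\,d\mu\le\tau$ for all $\vrho\in\X$.
\end{defi}

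For every event $E$,
\begin{equation}\label{eq:test}
\int\min\{1,L_{\vrho}\}\,d\mu\le\mu(E)+\PP_{\vrho}(E^c),
\quad\text{with equality for } E_{\vrho}:=\{L_{\vrho}>1\}.
\end{equation}
A global Haar-random basis has overlap of constant order. Independent Haar-random bases on small
disjoint blocks, which we call a \emph{block measurement}, behave very differently.

\begin{lemma}[Overlap of structured classes]\label{lem:overlap}\leavevmode
\begin{enumerate}
\item[(a)] The computational basis has overlap at most $s/D$ on S and $t/D$ on LR-S.
\item[(b)] Let $w=\lceil\log_d(2\chi)\rceil$ and $m=\lfloor n/(2w)\rfloor$. For MPS, the block
measurement on the $m$ blocks of length $w$ at either end of the chain has overlap at most
$\exp(-m/(144\chi))$. For LR-MPO this holds at an end whose blocks avoid the marked site.
\item[(c)] Let $\ell$ satisfy $d^{\ell^2}\ge2\chi^{4\ell}$. For PEPS and LR-PEPO, the block
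measurement on any $m$ disjoint $\ell\times\ell$ blocks avoiding the marked site has overlap at most
$\exp(-m/(144\chi^{4\ell}))$.
\item[(d)] For MPO and PEPO with $r\le\sqrt D$, some block measurement has overlap at most
$C_0e^{-c_0n}$, where $c_0,C_0>0$ depend only on $d$ and $\chi$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:overlap} contains the proof.

\subsection{Sample Complexity}

We use the complexity $k$ through the following covering bound. It is a routine consequence of
Warren's theorem \cite{warren}, which was applied to tensor networks in \cite{khavari}; see
\cite{zhang} for related bounds. We prove it in Appendix~\ref{app:cover} for completeness.

\begin{lemma}[Local covering]\label{lem:cover}
Let a set of complexity $k$ lie in a ball of radius $R$, and let $0<\theta\le1$. The set contains a
$\theta R$-net of itself with at most $\exp(Ck\log(2/\theta))$ points.
\end{lemma}

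As a baseline, Appendix~\ref{app:ls} derives \eqref{eq:old} with $k$ in place of $\log N_{\rm type}$.

\begin{prop}\label{prop:base}
Let $\X$ have complexity $k$ and rank at most $r$. From
$T\ge Cr(k+\log(1/\delta))/(\eta^2\eps^2)$ copies measured in Haar-random bases, one obtains a state
$\wh\vrho$ with $\|\wh\vrho-\vrho^\star\|_1\le\eps$ with probability at least $1-\delta$, for every
$\vrho^\star\in\X$. If $r\le D/4$, the estimator does not depend on $\lambda$ or $a$.
\end{prop}

\paragraph*{Nonadaptive Quantum State Tomography}

Fix disjoint nonempty sets of sites $A$ and $B$, each with a random basis measurement of small
overlap. The protocol uses three kinds of bases. The first measures $A$ in this way and the complement
of $A$ in a Haar-random basis. The second does the same with $B$. The third is Haar-random on the
whole system. The first two kinds locate a small subspace that almost contains the state, and the
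third determines the state within it.

\begin{theorem}\label{thm:na}
Let $\X$ be a class of pure states of complexity $k$ whose marginals on $B$ have rank at most $b$.
Suppose that the measurements on $A$ and on $B$ both have overlap at most $\tau$, and that
$\eta\eps^2\ge C\tau$. If
\begin{equation}\label{eq:na}
T\ge C\left(\frac{k+b\log(1/\tau)}{\eta\eps^2}+\frac{b+\log(1/\delta)}{\eta^2\eps^2}\right),
\end{equation}
then a nonadaptive protocol outputs a state $\wh\vrho$ with $\|\wh\vrho-\vrho^\star\|_1\le\eps$ with
probability at least $1-\delta$, for every $\vrho^\star\in\X$. The protocol does not depend on
$\lambda$ or $a$.
\end{theorem}

The proof is in Appendix~\ref{app:na}. Lemma~\ref{lem:overlap} gives two applications, stated for
constant $\delta$.
\begin{itemize}
\item For MPS, take the two ends of the chain. Then $b=\chi$ and $b\log(1/\tau)\le n$, so
\[
T=O\Big(\frac{nd\chi^2\log n}{\eta\eps^2}+\frac{\chi}{\eta^2\eps^2}\Big).
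\]
This improves \eqref{eq:old} by a factor of order $\min\{1/\eta,\ nd\chi\log n\}$.
\item For PEPS with fixed $d$ and $\chi$, take two squares of $j\times j$ blocks, with
$j=O(\sqrt{\log(2/(\eta\eps))})$ chosen so that $\eta\eps^2\ge C\tau$. They fit in the grid when
$\log(2/(\eta\eps))$ is at most a small multiple of $n$. Since $b\le\chi^{4j\ell}$,
\[
T=O\Big(\frac{n\log n}{\eta\eps^2}\Big)
+\frac{\exp\big(O(\sqrt{\log(2/(\eta\eps))})\big)}{\eta^2\eps^2}.
\]
Any known lower bound on $\eta$ may be used in place of $\eta$, both in $j$ and in $T$.
\end{itemize}

\paragraph*{Two-Round Quantum State Tomography}

The first round uses a measurement of small overlap to learn a subspace that contains almost all of
$\vrho^\star$ and at most a fraction $\eta$ of the white noise. The second round uses bases that are
Haar-random inside this subspace. Most corrupted runs then land outside it and add no variance.

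\begin{theorem}\label{thm:ad}
Let $\X$ have complexity $k$ and rank at most $r$. Suppose that some random basis measurement has
overlap at most $\tau$ on $\X$, and that $\eta\eps^2\ge C(\tau+r/D)$. If
\begin{equation}\label{eq:ad}
T\ge C\,\frac{r\,(k+\log(1/\delta))}{(1-\lambda)(1-a)\,\eps^2},
\end{equation}
then a two-round protocol outputs a state $\wh\vrho$ with $\|\wh\vrho-\vrho^\star\|_1\le\eps$ with
probability at least $1-\delta$, for every $\vrho^\star\in\X$. The protocol does not depend on
$\lambda$ or $a$.
\end{theorem}

The proof is in Appendix~\ref{app:ad}. The theorem applies to all eight classes of
Lemma~\ref{lem:overlap}, and it differs from the guarantees of \cite{qin} in three ways.
\begin{itemize}
\item Both noise factors appear to the first power. Up to a constant, this is the bound that
Proposition~\ref{prop:base} would give if the uncorrupted runs were marked.
\item For LR-S, LR-MPO and LR-PEPO, the complexity is that of the factor $\mF$. It scales as $t$,
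$\chi^2$ and $\chi^4$, in place of $t^2$, $\chi^4$ and $\chi^8$.
\item The uncalibrated guarantee \cite[Theorem~2]{qin} has a bias term proportional to the noise
strength. Here it is enough to know that the noise is depolarizing.
\end{itemize}

\subsection{Necessary Sample Complexity}

A protocol \emph{learns} a class if, for every $\vrho^\star$ in it, it uses $T$ copies of
$\vrho^\star_\eta$ and outputs a state within trace norm $\eps$ of $\vrho^\star$ with probability at
least $0.99$. It may know $\eta$.

\begin{theorem}\label{thm:low}
Let $\eps$ be below a universal constant $\eps_0$.
\begin{enumerate}
\item[(i)] If $\chi\ge2r$ and $n\ge\max\{4\log_d\chi+2,\,4d^2\}$, an adaptive single-copy protocol
that learns LR-MPO needs $T\ge c\,rn\chi^2/(d^2\eta\eps^2)$. For MPS, where $r=1$, this also holds for
collective measurements. For LR-S with $t\ge2r^2$, an adaptive single-copy protocol needs
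$T\ge c\,rt/(\eta\eps^2)$.
\item[(ii)] If $\eta\le1/2$ and $2\le\chi\le D/2$, a nonadaptive single-copy protocol that learns MPS
needs $T\ge c\chi/(\eta^2\eps^2)$.
\item[(iii)] If $\eta\le1/2$, an adaptive single-copy protocol that learns all pure states needs
$T\ge cD/(\eta^2\eps^2)$.
\item[(iv)] If $\eta\le1/2$, an adaptive single-copy protocol that learns MPS needs
$T\ge c\,e^{-n/\chi}/\eta^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:low}. Part (ii) shows that Theorem~\ref{thm:ad} needs its second
round. Part (iii) shows that it cannot extend to LR or PHY. By part (iv), the conclusion of
Theorem~\ref{thm:ad} is false for MPS once $\eta<c\eps^2e^{-n/\chi}/k$. The exponent in
Lemma~\ref{lem:overlap}(b) is therefore optimal for large $n$, up to a factor $O(\log\chi)$.

\begin{cor}\label{cor}
Fix $d$, and let the constants depend on $d$. Suppose that $\chi\ge2$, $\eps\le\eps_0$ and
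$\eta\eps^2\ge C\exp(-n/(C\chi\log\chi))$. The least number of copies that learns MPS satisfies
\begin{align*}
\frac{n\chi^2}{\eta\eps^2}+\frac{\chi}{\eta^2\eps^2}
&\lesssim T_{\rm nonadaptive}\lesssim\frac{n\chi^2\log n}{\eta\eps^2}+\frac{\chi}{\eta^2\eps^2},\\
\frac{n\chi^2}{\eta\eps^2}
&\lesssim T_{\rm collective}\le T_{\rm two\ rounds}\lesssim\frac{n\chi^2\log n}{\eta\eps^2}.
\end{align*}
For LR-MPO with $2r\le\chi$, the adaptive single-copy complexity is $rn\chi^2/(\eta\eps^2)$ up to a
factor $O(\log n)$.
\end{cor}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:overlap}(b) and Theorems~\ref{thm:na} and~\ref{thm:ad}.
For large $C$ the hypothesis forces $n\ge C\chi\log\chi$. This makes $r/D$ negligible, gives $r\le n$,
and gives the size conditions of Theorem~\ref{thm:low}(i) and (ii). When $\eta>1/2$, the term
$\chi/(\eta^2\eps^2)$ is covered by part (i).
\end{proof}

In particular, when $\eta\le1/(n\chi\log n)$ within this range, the nonadaptive complexity is
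$\Theta(\chi/(\eta^2\eps^2))$, with no logarithmic gap and no dependence on $n$. An MPS along a path
through the grid is a PEPS, so the MPS lower bounds also apply to PEPS.

\section{Conclusion}

For sparse and low-rank tensor-network states, depolarizing noise costs a factor $1/\eta$ when two
rounds of single-copy measurements are allowed. Without adaptivity, an MPS pays $1/\eta^2$ on only
order $\chi$ of its $n\chi^2$ parameters. For MPS both rates are optimal up to $\log n$.

These are statements about the number of copies. The estimators search over exponentially large nets,
the bases are not efficiently implementable in general, and the constants in Lemma~\ref{lem:overlap}
are poor, especially in two dimensions. When $\eta$ is bounded below, the gain in the noise factor is
only a constant. We leave open efficient versions of the protocols, the remaining logarithmic gaps,
the nonadaptive rate for mixed states, and the corresponding questions for local noise.

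\appendix

\section{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

Let $\vv$ be a Haar-random unit vector in $\C^q$. Then $\E(\vv\vv^\dagger)^{\otimes j}$ is the sum of
the $j!$ permutation operators divided by $q(q+1)\cdots(q+j-1)$. For Hermitian $\mX$ and traceless
Hermitian $\mW$, this gives
\begin{align}
q\,\E[(\vv^\dagger\mX\vv)\,\vv\vv^\dagger]&=(\mX+\tr(\mX)\I)/(q+1),\label{eq:h1}\\
\E(q\,\vv^\dagger\mW\vv)^{2j}&\le(2j)!\,\|\mW\|_F^{2j},\label{eq:h2}\\
\E|q\,\vv^\dagger\mW\vv|&\ge\|\mW\|_F/3.\label{eq:h3}
\end{align}
The last bound is the fourth-moment inequality of \cite{ambainis,mww}. For $\|\mW\|_F=1$, the variable
$Z=q\vv^\dagger\mW\vv$ has $\E Z^2=\frac{q}{q+1}$ and $\E Z^4\le9(\frac q{q+1})^3$, and H\"older's
inequality gives $\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}$.

\paragraph*{Sparse classes} The density $L_{\vrho}$ vanishes outside at most $s$, or $t$, of the $D$
basis vectors. This proves (a).

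\paragraph*{MPS, PEPS and their low-rank versions} Let the blocks have dimension $q$ and outcomes
$\vv_1,\dots,\vv_m$. Under $\mu$ these are independent Haar vectors. We have
$L_{\vrho}=\prod_jL_j$, where $L_j=q\vv_j^\dagger\vom_j\vv_j$ and $\vom_j$ is the state of block $j$
conditioned on $\vv_1,\dots,\vv_{j-1}$. Suppose that $\vom_j$ always has rank at most $b\le q/2$.
Average over $\vv_j$. By Cauchy--Schwarz, $\E(\sqrt{L_j}+1)^2\le4$ and \eqref{eq:h3},
\[
1-\E\sqrt{L_j}=\tfrac12\E(\sqrt{L_j}-1)^2\ge\tfrac18(\E|L_j-1|)^2
\ge\tfrac1{72}\|\vom_j-\I/q\|_F^2\ge\frac1{144b}.
\]
Hence $\int\min\{1,L_{\vrho}\}d\mu\le\int\sqrt{L_{\vrho}}\,d\mu\le e^{-m/(144b)}$.

In (b), order the blocks inward from the end of the chain. Once the earlier blocks are contracted with
their outcomes, one bond joins block $j$ to all other open indices, so $b=\chi$. In (c), at most
$4\ell$ bonds leave a block, so $b=\chi^{4\ell}$.

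\paragraph*{MPO and PEPO} Use intervals of length $\ell$ with $b=\chi^2$, or $\ell\times\ell$ squares
with $b=\chi^{4\ell}$. Choose $\ell=\ell(d,\chi)$ so that the block dimension satisfies
$q\ge(400b)^5$. Tile the system with $m$ blocks and trace out the $O(\sqrt n)$ remaining sites. We may
assume that $n$ is large. The resulting state $\vrho$ then has rank at most
$d^{n/2+O(\sqrt n)}\le q^{0.6m}$. Its operator Schmidt rank between any block and the rest is at most
$b$.

We first find block states $\vom_j$ such that
\begin{equation}\label{eq:dom}
\vrho\preceq b^m\,\vom_1\otimes\cdots\otimes\vom_m .
\end{equation}
The tool is a barycentric spanner \cite{awerbuch}. Let $\vrho'$ be the marginal on blocks $2,\dots,m$.
The matrices $(\I\otimes\vy^\dagger)\vrho(\I\otimes\vy)$ on the first block span a real space of
Hermitian matrices of dimension $b'\le b$. Among the states in this space, choose
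$\vsig_1,\dots,\vsig_{b'}$ whose coordinate matrix has the largest absolute determinant. By Cramer's
rule, every state in the space has coefficients in $[-1,1]$ in this basis. By polarization,
$\vrho=\sum_i\vsig_i\otimes\bm B_i$ with $\bm B_i$ Hermitian, and the coefficient bound reads
$|\vy^\dagger\bm B_i\vy|\le\vy^\dagger\vrho'\vy$. Thus $\vrho\preceq b\,\vom_1\otimes\vrho'$, where
$\vom_1$ is the average of the $\vsig_i$. The Schmidt rank bounds pass to $\vrho'$, so induction gives
\eqref{eq:dom}.

Let $\mPi_j$ project onto the top $h=\lfloor q/100\rfloor$ eigenvectors of $\vom_j$. The other
eigenvalues are at most $100/q$. For $S\subset\{1,\dots,m\}$, let $\mPi_S$ be the tensor product of
$\mPi_j$ for $j\in S$ and $\I-\mPi_j$ for $j\notin S$. By \eqref{eq:dom} and the rank bound,
\[
\tr(\mPi_S\vrho)\le q^{0.6m}\|\mPi_S\vrho\mPi_S\|\le q^{0.6m}b^m(100/q)^{m-|S|}.
\]
The sum of these weights over $|S|\le m/5$ is at most $(200\,b\,q^{-0.2})^m\le2^{-m}$.

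Consider the statistics $Z_j=\vv_j^\dagger\mPi_j\vv_j\in[0,1]$. By unitary invariance, the POVM element
of any event defined by $Z_j$ is a linear combination of $\mPi_j$ and $\I-\mPi_j$. Under $\PP_{\vrho}$,
the $Z_j$ can therefore be generated by drawing $S$ with probability $\tr(\mPi_S\vrho)$ and then
measuring the product state $\mPi_S/\tr\mPi_S$. Given $S$ they are independent, with means
$(h+1_{j\in S})/(q+1)$ by \eqref{eq:h1}. Under $\mu$ they are independent with mean $h/q$. When
$|S|>m/5$, the two means of $\sum_jZ_j$ differ by at least $0.19m/(q+1)$. Let $E$ be the event that
$\sum_jZ_j>mh/q+0.09m/(q+1)$. Hoeffding's inequality gives
$\mu(E)+\PP_{\vrho}(E^c)\le2^{-m}+2e^{-cm/q^2}$, and (d) follows from \eqref{eq:test}. \qed

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Warren's theorem \cite[Theorem~3]{warren} states that $m\ge P$ real polynomials of degree at most
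$\kappa$ in $P$ variables realize at most $(4e\kappa m/P)^P$ sign vectors in $\{-1,1\}^m$.

After an affine change of variables, the ball is the unit ball. Let $\vy_1,\dots,\vy_N$ be
$\theta$-separated points of the set. The lifted vectors $(\vy_i,1)$ have pairwise angles at least
$\theta/2$, because the sine of such an angle is at least $\|\vy_i-\vy_j\|/2$. A Gaussian linear
functional thus gives two of them opposite signs with probability at least $\theta/(2\pi)$. By a union
bound, some $m=P+\lceil4\pi\theta^{-1}\log N\rceil$ affine functionals give the $N$ points distinct
sign vectors with no zero entries. Composing them with the $J$ polynomial maps gives
$N\le J(4e\kappa m/P)^P$. For $x=(\log N)/P$, this implies
\[
x\le(\log J)/P+\log(C\kappa/\theta)+\log(1+x).
\]
Since $\log(1+x)\le1+x/2$, we get $\log N\le Ck\log(2/\theta)$. A maximal separated subset is the
required net. \qed

\section{Proof of Proposition~\ref{prop:base}}\label{app:ls}

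We prove a more general statement, which both theorems use. Let $\mPi$ be a projector of rank
$m\ge4r$. Measure each copy in a Haar-random basis of its range, completed by a fixed basis of its
kernel. From the outcomes $\vv_1,\dots,\vv_T$, form
\[
\mY=\frac{m+1}{T}\sum_{i=1}^T\cL(\vv_i\vv_i^\dagger),\qquad
\cL(\mX):=\mPi\mX\mPi-\frac{\tr(\mPi\mX)}{m}\mPi .
\]
The map $\cL$ is an orthogonal projection with $\cL(\I)=0$. Let $\wh\mX$ minimize
$\|\cL(\mX)-\mY\|_F$ over the closure of the cone
$\{\alpha\mPi\vsig\mPi:\alpha\ge0,\ \vsig\in\X\}$. A difference $\mX$ of two elements of this closure
has rank at most $2r\le m/2$. Hence
\begin{equation}\label{eq:inj}
\|\cL(\mX)\|_F^2=\|\mX\|_F^2-(\tr\mX)^2/m\ge\tfrac12\|\mX\|_F^2,
\end{equation}
which also shows that a minimizer exists.

\begin{lemma}\label{lem:ls}
Let $\vrho^\star$ be any state and let $\vsig\in\X$. Let $p\ge\tr(\mPi\vrho^\star_\eta)$ and
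$u=k+\log(1/\delta)$, and suppose that $pT\ge u$. With probability at least $1-\delta$,
\[
\|\wh\mX-\eta\mPi\vsig\mPi\|_1\le C\sqrt r\,\Big(\eta\|\vsig-\vrho^\star\|_F+\sqrt{pu/T}\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:h1}, $\E\mY=\cL(\vrho^\star_\eta)=\eta\cL(\vrho^\star)$. Let $\mW=\cL(\mW)$ be Hermitian
with $\|\mW\|_F=1$, and put $\xi=(m+1)\vv^\dagger\mW\vv$. This variable vanishes on outcomes in the
kernel. On the range, the outcome has density $m\vv^\dagger\vrho_\eta^\star\vv$ with respect to Haar
measure, and the second moment of this density is at most $2p^2$. Cauchy--Schwarz and \eqref{eq:h2}
give $\E|\xi|^j\le\sqrt2\,p\,4^jj!$. By Bernstein's inequality, for each Hermitian $\mW=\cL(\mW)$ and
each $x>0$,
\begin{equation}\label{eq:bern}
|\langle\mW,\mY-\E\mY\rangle|\le C\|\mW\|_F\big(\sqrt{px/T}+x/T\big)
\end{equation}
with probability at least $1-2e^{-x}$.

Let $\mathbb W$ be the set of matrices $\cL(\alpha\vsig_1-\alpha'\vsig_2)$ of unit Frobenius norm, with
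$\alpha,\alpha'\ge0$ and $\vsig_1,\vsig_2\in\X$. It has type $(J^2,2P+2,\kappa+1)$. By
Lemma~\ref{lem:cover} it has a $2^{-j}$-net of size $e^{Cjk}$ for each $j\ge1$. Write each element as
the sum of the increments between its successive net approximations, starting from zero. The $j$-th
increment has norm at most $3\cdot2^{-j}$ and takes at most $e^{Cjk}$ values. Apply \eqref{eq:bern} to
all of these with $x$ a large multiple of $ju$, and sum over $j$. With probability at least $1-\delta$,
\[
Z:=\sup_{\mW\in\mathbb W}\langle\mW,\mY-\E\mY\rangle\le C(\sqrt{pu/T}+u/T)\le C\sqrt{pu/T}.
\]
Taking the closure of $\mathbb W$ does not change $Z$. For
$\bm\Delta=\cL(\wh\mX-\eta\mPi\vsig\mPi)$, the optimality of $\wh\mX$ gives
\[
\|\bm\Delta\|_F^2\le2\langle\bm\Delta,\mY-\eta\cL(\vsig)\rangle
\le2\|\bm\Delta\|_F\big(Z+\eta\|\vsig-\vrho^\star\|_F\big).
\]
Now use \eqref{eq:inj} and the inequality $\|\mX\|_1\le\sqrt{2r}\|\mX\|_F$ for rank at most $2r$.
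\end{proof}

Every protocol outputs $\wh\vrho=\wh\mX/\tr\wh\mX$. By the triangle inequality,
\begin{equation}\label{eq:norm}
\|\wh\mX-\eta\vrho^\star\|_1\le\eta\eps/2\quad\Longrightarrow\quad\|\wh\vrho-\vrho^\star\|_1\le\eps .
\end{equation}
For $r\le D/4$, the proposition is the case $\mPi=\I$, $p=1$, $\vsig=\vrho^\star$. For larger $r$,
minimize over the closure of $\eta\X$. Differences are then traceless, so \eqref{eq:inj} still holds
and the proof is unchanged. \qed

\section{Proof of Theorem~\ref{thm:na}}\label{app:na}

\paragraph*{Batches} This proof and the next refine an estimate over the scales $\theta_i=2^{-i}$,
$1\le i\le i_*$, where $\theta_{i_*}$ is a small constant times $\eps^2$. Scale $i$ uses its own batch
of $T_i=\lfloor2^{-(i_*-i)/2}T/8\rfloor$ copies and may fail with probability
$\delta_i=2^{-(i_*-i+2)}\delta$. The batches use at most $T/2$ copies, and $\sum_i\delta_i\le\delta/2$.
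Up to rounding, $T_i\theta_i=2^{(i_*-i)/2}T\theta_{i_*}/8$. Hence, for any $\Lambda\ge0$,
\begin{equation}\label{eq:batch}
T\eta\eps^2\ge C(\Lambda+\log(1/\delta))\quad\Longrightarrow\quad
T_i\eta\theta_i\ge C'(\Lambda+\log(1/\delta_i))\ \text{ for all } i,
\end{equation}
where $C'$ is as large as we wish if $C$ is large. All batches use the same measurement distribution,
and only the classical processing is sequential. If a step is undefined because an earlier step failed,
the output is arbitrary.

\paragraph*{Conditional vectors determine a small subspace} Let $\mu_A$ and $\mu_B$ be the reference
laws of the two measurements. For $\vf,\vg\in\C^D$, define
\[
\vf_{\vx}=\sqrt{D_A}\,(\vx^\dagger\otimes\I)\vf,\qquad
\zeta_A(\vf,\vg)^2=\int\dist(\vf_{\vx},\C\vg_{\vx})^2\,d\mu_A(\vx),
\]
and define $\zeta_B$ in the same way.

\begin{lemma}\label{lem:glue}
Suppose that the marginal of $\vg\vg^\dagger$ on $B$ has rank at most $b$. There is a subspace
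$\cS(\vg)\subset\C^D$ of dimension at most $2b$ such that, for all $\vf\in\C^D$,
\[
\dist(\vf,\cS(\vg))\le4\zeta_A(\vf,\vg)+2\zeta_B(\vf,\vg).
\]
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the space of functions of $(\vx,\vy)$ that are square integrable under
$\mu_A\otimes\mu_B$ and take values in the Hilbert space of the sites outside $A\cup B$. By
\eqref{eq:frame}, the map
\[
(\mathcal V\vf)(\vx,\vy)=\vf_{\vx\vy}:=\sqrt{D_AD_B}\,(\vx^\dagger\otimes\vy^\dagger\otimes\I)\vf
\]
is an isometry from $\C^D$ into $\mathcal H$. Put $\pi(\vx,\vy)=\|\vg_{\vx\vy}\|^2$, with marginal
densities $\pi_A(\vx)=\|\vg_{\vx}\|^2$ and $\pi_B(\vy)$. We read $0/0$ as $0$. The map
\[
(\mathcal U_Ah)(\vx,\vy)=h(\vx)\,\vg_{\vx\vy}/\sqrt{\pi_A(\vx)}
\]
is a partial isometry from $L^2(\mu_A)$ into $\mathcal H$. For each fixed $\vx$, the orthogonal
projection $\cP_A=\mathcal U_A\mathcal U_A^\dagger$ projects onto the function
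$\vy\mapsto\vg_{\vx\vy}$. Therefore
$\|\mathcal V\vf-\cP_A\mathcal V\vf\|=\zeta_A(\vf,\vg)$. Define $\mathcal U_B$ and $\cP_B$
symmetrically.

The operator $\mathcal U_A^\dagger\mathcal U_B$ has integral kernel $\pi/\sqrt{\pi_A\pi_B}$. Let
$\mPi_B$ project onto the support of the marginal on $B$. Then
$\vg_{\vx\vy}=\sqrt{D_B}(\vy^\dagger\mPi_B\otimes\I)\vg_{\vx}$, so
$\pi(\vx,\vy)\le D_B\|\mPi_B\vy\|^2\pi_A(\vx)$. Consequently
\[
\tr(\cP_A\cP_B\cP_A)=\|\cP_A\cP_B\|_{\rm HS}^2
\le\iint\frac{\pi^2}{\pi_A\pi_B}\,d\mu_A\,d\mu_B
\le\int D_B\|\mPi_B\vy\|^2d\mu_B(\vy)\le b .
\]
The matrix $\bm\Gamma=\mathcal V^\dagger\cP_A\cP_B\cP_A\mathcal V$ is thus positive semidefinite with
trace at most $b$. Let $\cS(\vg)$ be the span of its eigenvectors with eigenvalue at least $1/2$. Its
dimension is at most $2b$, and
\[
\dist(\vf,\cS(\vg))\le2\|\vf-\bm\Gamma\vf\|
\le2\|\mathcal V\vf-\cP_A\cP_B\cP_A\mathcal V\vf\|\le2(2\zeta_A+\zeta_B).\qedhere
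\]
\end{proof}

\paragraph*{The data determine the conditional vectors} For each copy in the batches, toss a fair coin
to choose between the first two kinds of bases. Record the coin and the observed product vector
$\bm u$. Let $\nu$ be the law of this record for the maximally mixed input. For $\|\vf\|\le1$, the
function
\[
p_{\vf}=1-\|\vf\|^2+D|\bm u^\dagger\vf|^2
\]
is a probability density with respect to $\nu$. If $\vrho^\star=\vpsi\vpsi^\dagger$, the data have
density $p_{\vf}$ with $\vf=\sqrt\eta\,\vpsi$. Fix this $\vf$. For $\|\vg\|\le1$, write
$H^2(\vg)=\int(\sqrt{p_{\vf}}-\sqrt{p_{\vg}})^2d\nu$. The triangle inequality in $\mathbb R^2$ and
\eqref{eq:frame} give
\begin{equation}\label{eq:hup}
H^2(\vg)\le\big|\|\vf\|^2-\|\vg\|^2\big|+\|\vf-\vg\|^2 .
\end{equation}
In the other direction, we claim that
\begin{equation}\label{eq:hlow}
\zeta_A(\vf,\vg)^2+\zeta_B(\vf,\vg)^2\le1728\,H^2(\vg)+2\tau .
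\end{equation}

Consider the first kind of basis. Since $\|\vf_{\vx}\|^2=\eta L_{\vrho^\star}(\vx)$, the outcomes with
$\|\vf_{\vx}\|<1$ contribute at most $\int\min\{1,L_{\vrho^\star}\}d\mu_A\le\tau$ to $\zeta_A^2$. Fix
any other $\vx$, and put
\[
S=\|\vf_{\vx}\|^2+\|\vg_{\vx}\|^2\ge1,\qquad
z^2=S-2|\vf_{\vx}^\dagger\vg_{\vx}|\ge\dist(\vf_{\vx},\C\vg_{\vx})^2,\qquad
\bm\Delta=\vf_{\vx}\vf_{\vx}^\dagger-\vg_{\vx}\vg_{\vx}^\dagger .
\]
Then $\|\bm\Delta\|_F^2\ge S^2/2-2|\vf_{\vx}^\dagger\vg_{\vx}|^2\ge Sz^2/2$. The matrix $\bm\Delta$ has
at most one eigenvalue of each sign, so $|\tr\bm\Delta|\le\|\bm\Delta\|_F$. It acts in dimension
$q=D/D_A\ge2$, so its traceless part $\mW$ satisfies $\|\mW\|_F^2\ge Sz^2/4$.

Now average over the Haar vector $\vv\in\C^q$. The function $p_{\vf}-p_{\vg}$ minus its mean equals
$q\vv^\dagger\mW\vv$. Centering at most doubles the $L^1$ norm, so \eqref{eq:h3} gives
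$\E|p_{\vf}-p_{\vg}|\ge\|\mW\|_F/6$. Also
$\E(\sqrt{p_{\vf}}+\sqrt{p_{\vg}})^2\le2(2+S)\le6S$. By Cauchy--Schwarz,
\[
\E(\sqrt{p_{\vf}}-\sqrt{p_{\vg}})^2\ge\frac{\|\mW\|_F^2}{36\cdot6S}\ge\frac{z^2}{864}.
\]
Integrating over $\vx$ and adding the same bound for $B$ proves \eqref{eq:hlow}.

Combining \eqref{eq:hlow} with Lemma~\ref{lem:glue}, every multiple $\vg$ of a state vector of $\X$
with $\|\vg\|\le1$ satisfies
\begin{equation}\label{eq:key}
\eta\,\dist(\vpsi,\cS(\vg))^2\le C\,(H^2(\vg)+\tau).
\end{equation}
The first power of $\eta$ on the left is the source of the improvement.

\paragraph*{Locating the subspace} We use the Le Cam--Birg\'e selection theorem for a finite family
\cite{birge,baraud}. Given $N$ densities and $T'$ independent samples from an arbitrary density, there
is a rule that selects one of the $N$ with the following property. With probability at least
$1-\delta$, its squared Hellinger distance from the truth is at most $C$ times the smallest such
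distance in the family, plus $C\log(N/\delta)/T'$.

We construct subspaces $\cS_i$ of dimension at most $2b$ with $\dist(\vpsi,\cS_i)^2\le\theta_i$,
starting from $\cS_0=\{0\}$. Suppose that $\cS_{i-1}$ has this property, and write $\theta=\theta_i$.
The unit ball of $\cS_{i-1}$ has a $\sqrt\theta$-net of at most $(3/\sqrt\theta)^{4b}$ points
$\bm z$. For one of them, $\|\vpsi\vpsi^\dagger-\bm z\bm z^\dagger\|_F\le5\sqrt\theta$. Apply
Lemma~\ref{lem:cover} to the part of $\X$ in each of these Frobenius balls, at resolution
$c_1\sqrt\theta$, where $c_1$ is a small constant. This gives a finite set of state vectors $\vphi$ of
$\X$. After a change of phase, which does not affect any density, one of them satisfies
\[
\|\vphi-\vpsi\|\le\|\vphi\vphi^\dagger-\vpsi\vpsi^\dagger\|_F\le c_1\sqrt\theta .
\]
Take as candidates all vectors $\vg=j\tau\vphi$ with integer $0\le j\le1/\tau$. Since $\tau\le\theta$,
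the logarithm of their number is at most $\Lambda=C(c_1)(k+b\log(1/\tau))$. By \eqref{eq:hup}, the
choice $j=\lfloor\sqrt\eta/\tau\rfloor$ gives a candidate with
$H^2(\vg)\le4\tau+2c_1^2\eta\theta$.

Select $\wh\vg$ using batch $i$, and set $\cS_i=\cS(\wh\vg)$. By \eqref{eq:key}, with probability at
least $1-\delta_i$,
\[
\dist(\vpsi,\cS_i)^2\le C\Big(c_1^2\theta+\frac\tau\eta+\frac{\Lambda+\log(1/\delta_i)}{\eta T_i}\Big),
\]
where $C$ does not depend on $c_1$. Fix $c_1$ with $Cc_1^2\le1/3$. If the constant in the theorem is
large enough, then $\eta\eps^2\ge C\tau$, \eqref{eq:na} and \eqref{eq:batch} make each of the other two
contributions at most $\theta/3$. This closes the induction.

\paragraph*{Estimating within the subspace} The remaining copies, at least $T/2$ of them, are measured
in global Haar-random bases. Their outcomes are independent of $\cS_{i_*}$. The pure states supported
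on $\cS_{i_*}$ form a class of type $(1,4b,2)$. It contains a state $\vsig$ with
$\|\vsig-\vrho^\star\|_1\le2\sqrt{\theta_{i_*}}$. Apply Lemma~\ref{lem:ls} to this class with
$\mPi=\I$ and $p=r=1$. With probability at least $1-\delta/2$,
\[
\|\wh\mX-\eta\vrho^\star\|_1\le C\eta\sqrt{\theta_{i_*}}+C\sqrt{(b+\log(1/\delta))/T}.
\]
By the choice of $\theta_{i_*}$ and \eqref{eq:na}, this is at most $\eta\eps/2$. The theorem follows
from \eqref{eq:norm}. \qed

\section{Proof of Theorem~\ref{thm:ad}}\label{app:ad}

Let $i_*$ be the least integer with $\theta_{i_*}\le\eps^2/128$. The first round applies the
measurement of overlap $\tau$ to the batches of Appendix~\ref{app:na}. Write
$\PP^\star=\PP_{\vrho^\star}$. For an event $E$, put
$\mM(E)=\int_ED_A\vx\vx^\dagger d\mu\otimes\I$. Then $\PP_{\vsig}(E)=\tr(\mM(E)\vsig)$ and
$\tr\mM(E)=D\mu(E)$. By \eqref{eq:test},
\begin{equation}\label{eq:flag}
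\mu(E_{\vsig})\le\tau\quad\text{and}\quad\PP_{\vsig}(E_{\vsig}^c)\le\tau\qquad
\text{for all }\vsig\in\X .
\end{equation}
The hypothesis ensures that $\tau\le\eta\theta_i/16$ for all $i\le i_*$.

\paragraph*{Covering the outcomes of the target} We construct events $G_0=\emptyset$ and
$G_i=G_{i-1}\cup E_{\vsig_i}$, with $\vsig_i\in\X$, such that $\PP^\star(G_i^c)\le\theta_i$. Suppose
that $G=G_{i-1}$ has this property. Write $\theta=\theta_i$ and $\mR=\mM(G^c)^{1/2}$. The set
\[
\{\mR\vsig\mR:\ \vsig\in\X,\ \PP_{\vsig}(G^c)\le2\theta\}
\]
has complexity $k$, lies in the Frobenius ball of radius $2\theta$, and contains
$\mR\vrho^\star\mR$. By Lemma~\ref{lem:cover} it has a net of radius $\theta/(8\sqrt{2r})$ with at most
$e^{Crk}$ points. Fix a preimage in $\X$ for each net point, and call these states the candidates.
Choose $\vsig_i$ to be a candidate for which $E_{\vsig_i}\setminus G$ contains the most outcomes of
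batch $i$.

Some candidate $\vsig$ satisfies $\|\mR(\vsig-\vrho^\star)\mR\|_1\le\theta/8$. For $F\subset G^c$ we
have $0\preceq\mM(F)\preceq\mR^2$, so $\mM(F)=\mR\bm B\mR$ with $0\preceq\bm B\preceq\I$. Hence
$|\PP^\star(F)-\PP_{\vsig}(F)|\le\theta/8$. With \eqref{eq:flag}, this gives
\[
\PP^\star(G^c\setminus E_{\vsig})\le\theta/8+\tau\le3\theta/16 .
\]
Call a candidate $\vsig'$ bad if $\PP^\star(G^c\setminus E_{\vsig'})>\theta$. It can be chosen only if
$F_-=(E_{\vsig'}\setminus E_{\vsig})\setminus G$ receives at least as many outcomes as
$F_+=(E_{\vsig}\setminus E_{\vsig'})\setminus G$. Under the noisy law $\eta\PP^\star+(1-\eta)\mu$, these
disjoint events have probabilities
\[
p_+\ge\tfrac{13}{16}\eta\theta,\qquad p_-\le\tfrac3{16}\eta\theta+\tau\le\tfrac14\eta\theta .
\]
By Chernoff's bound, the probability of choosing $\vsig'$ is at most
\[
\inf_{x\ge1}\big(1-p_+-p_-+p_+/x+p_-x\big)^{T_i}
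=\big(1-(\sqrt{p_+}-\sqrt{p_-})^2\big)^{T_i}\le e^{-T_i\eta\theta/7}.
\]
By \eqref{eq:ad} and \eqref{eq:batch} with $\Lambda=rk$, the probability of choosing any bad candidate
is at most $\delta_i$. This closes the induction.

\paragraph*{The second round} Let $G=G_{i_*}$, so that $\mu(G)\le i_*\tau$. The spectral projector of
$\mM(G)$ for eigenvalues at least $1/2$ has rank at most $2i_*\tau D$. Enlarge it, if necessary, to
rank $4r$, and call the result $\mPi$. Since $i_*\le C/\eps^2$, the hypothesis gives
\[
\tr(\mPi)/D\le2i_*\tau+4r/D\le\eta,\qquad\text{and so}\qquad\tr(\mPi\vrho^\star_\eta)\le2\eta .
\]
Moreover $\I-\mPi\preceq2\mM(G^c)$, so $\tr((\I-\mPi)\vrho^\star)\le\eps^2/64$. The gentle measurement
inequality $\|\vrho-\mPi\vrho\mPi\|_1\le2\sqrt{\tr((\I-\mPi)\vrho)}$ \cite{wilde} then gives
$\|\vrho^\star-\mPi\vrho^\star\mPi\|_1\le\eps/4$.

Use the remaining copies as in Lemma~\ref{lem:ls}, with this $\mPi$, $p=2\eta$ and
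$\vsig=\vrho^\star$. With probability at least $1-\delta/2$,
\[
\|\wh\mX-\eta\mPi\vrho^\star\mPi\|_1\le C\sqrt{r\eta(k+\log(1/\delta))/T}\le\eta\eps/4 .
\]
The theorem follows from \eqref{eq:norm}. \qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\paragraph*{Part (i)} We reduce to known noiseless bounds. Let $L\ge\max\{2,r\}$ and $\eps\le\eps_0$.
Learning all states of rank at most $r$ on $\C^L$ with probability $2/3$ takes at least $cLr^2/\eps^2$
copies with adaptive single-copy measurements, and at least $cLr/\eps^2$ with collective measurements
\cite[Theorem~1.1]{nayak}. The collective bound is due to \cite{ssw}.

A copy of $\vrho^\star_\eta$ can be simulated by supplying $\vrho^\star$ with probability $\eta$ and
$\I/D$ otherwise. Abort if more than $4\eta T$ copies of $\vrho^\star$ are requested. By Markov's
inequality the simulation still succeeds with probability at least $2/3$. Hence, if a class contains
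all states of rank at most $r$ on an $L$-dimensional subspace, the bounds above apply to $4\eta T$. For
LR-S, take $L=\lfloor t/r\rfloor$ coordinates.

For LR-MPO, let $i,j\ge0$ be the largest integers with $d^i\le\chi/2$ and $d^jr\le\chi/2$. Put
$w=i+j+1\le n/2$. Consider the strings in $\{0,\dots,d-1\}^n$ whose nonzero symbols fit in $w$
consecutive sites. Counting by the first nonzero position, their number is
\[
L\ge(n-w+1)d^{i+j}\ge\frac{n\chi^2}{8d^2r}\ge2r .
\]
Let $\mF\in\C^{D\times r}$ have its nonzero rows among these strings. Cut the chain at any bond, and
assume by symmetry that the marked site is on the right. Each string either has its left part supported
on the $i$ sites next to the cut, or has its right part supported on the $j$ sites next to the cut. The
nonzero entries of the unfolding of $\mF$ at this cut are therefore covered by $d^i$ rows and $d^jr$
columns, so its rank is at most $\chi$. A tensor whose unfoldings all have rank at most $\chi$ has a
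chain representation of bond dimension $\chi$ \cite[Theorem~2.1]{oseledets}. Thus LR-MPO contains every
state of rank at most $r$ on these $L$ coordinates, which proves (i).

\medskip
In the remaining parts we may refine every POVM to rank-one elements $\vv\vv^\dagger$ with
$\sum_{\vv}\vv\vv^\dagger=\I$. For continuous POVMs the sums are integrals. Since $\eta\le1/2$, outcome
$\vv$ has probability at least $\|\vv\|^2/(2D)$. Relative entropy is at most the chi-squared
divergence, so the outcome laws of $\vrho_\eta$ and $\vrho'_\eta$ satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}\le2D\eta^2\sum_{\vv}\frac{(\vv^\dagger(\vrho-\vrho')\vv)^2}{\|\vv\|^2}.
\end{equation}

\paragraph*{Part (ii)} We use Assouad's method. Let $m=\chi-1$ and $\gamma=10\eps$, with
$\gamma^2\le1/2$. Draw distinct strings $z_0,\dots,z_m$ and signs $s_1,\dots,s_m$ uniformly at random,
and put
\[
\vpsi=\sqrt{1-\gamma^2}\,\bm e_{z_0}+\frac{\gamma}{\sqrt m}\sum_{j=1}^ms_j\bm e_{z_j}.
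\]
This is a sum of $\chi$ product vectors, so it is an MPS of bond dimension $\chi$. Given the strings,
estimate $s_j$ by the sign of the real part of $\wh\vrho(z_0,z_j)$. When the protocol succeeds, at most
$\eps^2m/(\gamma^2(1-\gamma^2))\le m/50$ signs are wrong. The average error probability per sign is
therefore at most $0.03$. It follows that the total variation distance between the transcript laws
before and after flipping $s_j$ has average at least $0.94$, over $j$, the signs and the strings. By
Pinsker's inequality, the average relative entropy is at least $1$.

Let $\bm w_j$ be $\vpsi$ with the term in $\bm e_{z_j}$ removed. By \eqref{eq:kl}, one measurement
contributes at most
\begin{equation}\label{eq:flip}
\frac{32D\eta^2\gamma^2}{m}\sum_{\vv}\frac{|\vv(z_j)|^2\,|\vv^\dagger\bm w_j|^2}{\|\vv\|^2}.
\end{equation}
A nonadaptive POVM is independent of the strings. Condition on it and on everything except $z_j$. Then
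$\bm w_j$ is fixed and $z_j$ is uniform on $D-m\ge D/2$ strings, so
$\E|\vv(z_j)|^2\le2\|\vv\|^2/D$. The mean of \eqref{eq:flip} is thus at most $64\eta^2\gamma^2/m$.
Hence $T\ge m/(64\eta^2\gamma^2)$.

\paragraph*{Part (iii)} Use the same family with $m=D-1$ and fixed strings. For every POVM,
$|\vv^\dagger\bm w_j|^2\le2|\vv^\dagger\vpsi|^2+2\gamma^2\|\vv\|^2/m$. The sum of \eqref{eq:flip} over
$j$ is therefore at most
\[
64\eta^2\gamma^2(2+2\gamma^2D/m)\le256\eta^2\gamma^2 .
\]
In the chain rule for relative entropy, the history is drawn under the unflipped state for every $j$.
This bound thus applies at each step of an adaptive protocol. As before, the average relative entropy
is at least $1$, so $256\eta^2\gamma^2T\ge D-1$.

\paragraph*{Part (iv)} We use the standard second-moment calculation for random tensor networks
\cite{hayden}. The scale $n/\chi$ is familiar from anticoncentration of random MPS \cite{lami}. Let
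$\vf$ be an unnormalized MPS whose tensor entries are independent standard complex Gaussians. By Wick's
formula, $\E\|\vf\|^2=D\chi^{n-1}$ and
\[
\E(\vf\vf^\dagger)^{\otimes2}=\sum_{S\subset\{1,\dots,n\}}\chi^{2(n-1)-|\partial S|}\,
\mathrm{SWAP}_S\preceq2\chi^{2(n-1)}(1+1/\chi)^{n-1}\,\I ,
\]
where $\partial S$ is the set of bonds with exactly one end in $S$. Reweight the law of $\vf$ by
$\|\vf\|^4/\E\|\vf\|^4$, and put $\vpsi=\vf/\|\vf\|$. Since $\E\|\vf\|^4\ge(\E\|\vf\|^2)^2$, the new law
satisfies
\[
\E|\vv^\dagger\vpsi|^4\le2e^{n/\chi}\|\vv\|^4/D^2 .
\]
It is invariant under single-site unitaries, so $\E\vpsi\vpsi^\dagger=\I/D$.

Run the protocol on $\I/D$. Its output is independent of $\vpsi$. Being within trace norm $1$ of
$\vpsi\vpsi^\dagger$ requires $\vpsi^\dagger\wh\vrho\vpsi\ge1/2$, which has probability at most
$2/D\le1/2$. This transcript law is therefore at average total variation distance at least $0.49$ from
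the law for the target $\vpsi$. Its average relative entropy with respect to that law is at least
$0.48$. In the chain rule the histories are drawn under $\I/D$, so each POVM is independent of $\vpsi$.
By \eqref{eq:kl}, each step contributes on average at most
\[
2D\eta^2\sum_{\vv}\frac{\E|\vv^\dagger\vpsi|^4}{\|\vv\|^2}\le4\eta^2e^{n/\chi}.
\]
Hence $T\ge0.12\,e^{-n/\chi}/\eta^2$. \qed

\end{document}
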